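\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{Round Hierarchies for Time-Bounded MapReduce without the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\mrc}{\textup{MRC}}
\newcommand{\mpc}{\textup{MPC}_{c,d}}
\newcommand{\fmpc}{\textup{FMPC}_{c,d}}
\newcommand{\SPACE}{\textup{SPACE}}
\newcommand{\TIME}{\textup{TIME}}
\newcommand{\TISP}{\textup{TISP}}
\renewcommand{\P}{\textup{P}}
\newcommand{\FPT}{\textup{FPT}}
\newcommand{\W}{\textup{W}}
\newcommand{\poly}{\textup{poly}}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}

\begin{document}
\maketitle

\begin{abstract}
We study how the power of uniform deterministic MapReduce grows with the number
of rounds when the time per processor is a fixed polynomial $n^\beta$,
$\beta\ge1$. Fish et al.\ separated $n^\alpha$ from $n^{O(\alpha+\beta)}$ rounds
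under the Exponential Time Hypothesis. We prove with no assumption that
$n^{1+\varepsilon}$ rounds decide more languages than $O(1)$ rounds. Assuming
that no single polynomial time bound covers all polynomial-time, linear-space
problems, we separate $n^\alpha$ from $n^{\alpha+\varepsilon}$ rounds for all
$\alpha\ge0$ and $\varepsilon>0$.

We obtain finer results for the MPC model with word RAM processors, fixed
exponents for memory and processors, and well-behaved round bounds.
Unconditionally, any unbounded number of rounds computes more functions than
$O(1)$ rounds, the hierarchy for functions is infinite, and polynomially many
rounds decide more languages than $o(\log n)$ rounds. If $\FPT\ne\W[\P]$, then
every unbounded factor in the number of rounds decides new languages.
\end{abstract}

\section{Introduction}

A MapReduce computation~\cite{DeanG08} spreads its data over many processors,
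none of which can hold all of it. The processors work in isolation and exchange
data only between rounds. These exchanges are expensive, so algorithms are
compared mainly by their number of rounds. Karloff, Suri and
Vassilvitskii~\cite{Karloff10} formalized this setting in the class MRC.

For any computational resource, one of the first things to ask is whether more
of it solves more problems. Fish, Kun, Lelkes, Reyzin and
Tur\'an~\cite{FKLRT15} took up this question for rounds. They defined the
uniform deterministic class $\mrc[f,g]$, with $O(f)$ rounds and $O(g)$ time per
processor, and showed that the Exponential Time Hypothesis (ETH) implies
\[
\mrc[n^\alpha,n^\beta]\subsetneq\mrc[n^\mu,n^\beta]
\qquad\text{for some }\mu=O(\alpha+\beta).
\]
The hidden constant depends on the constant in the ETH. They asked whether the
hypothesis can be removed and whether the bounds can be improved. The first
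question has gained weight, because a refutation of the ETH was announced by
OpenAI in 2026 (see~\cite{DiasL26,MIT26}). Our results do not depend on the
status of that announcement.

We make progress on both questions, for every fixed $\beta\ge1$. After defining
the models (Section~\ref{sec:models}) and relating them to Turing machines
(Section~\ref{sec:simulations}), we prove unconditionally that
\[
\mrc[1,n^\beta]\subsetneq\mrc[n^{1+\varepsilon},n^\beta]
\qquad\text{and}\qquad
\mrc[1,n]\subsetneq\mrc[n^\varepsilon,n]
\]
for all $\varepsilon>0$. For general $\alpha$ we lower $\mu$ to
$\alpha+\varepsilon$. Here we assume that the problems solvable simultaneously
in polynomial time and linear space do not all lie in one class $\TIME(n^k)$
(Section~\ref{sec:hierarchy}).

We then turn to the MPC model, with word RAM processors and with fixed exponents
for memory and processors (Section~\ref{sec:mpc}). There we reach the small round
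bounds that matter in algorithm design. Under mild regularity conditions on the
bounds, and with no unproved assumption, $2^{\omega(R)}$ rounds compute more
functions than $R$ rounds for every $R=o(\log n)$, and polynomially many rounds
decide more languages than $R$ rounds. If $\FPT\ne\W[\P]$, then $\omega(R)$
rounds decide more languages than $R$ rounds for every polynomially bounded $R$.
No smaller gap is possible.

Direct diagonalization fails here, since a universal machine needs more memory
than the machines it simulates. We instead apply a supposed collapse repeatedly
to the algorithms that it produces. This squeezes long computations into few
rounds. A computation with few rounds can in turn be replayed in little more than
the memory of one processor. So a collapse at a low level saves both time and
space, and together these savings contradict the time hierarchy theorem. We do
not remove the hypothesis for $\alpha>0$. In Section~\ref{sec:discussion} we show
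that doing so for all $\alpha$ would give a superpolynomial time-space lower
bound for linear space.

\section{Background and Previous Work}

\subsection{MapReduce}

The closest work is~\cite{FKLRT15}. Besides the round hierarchy, it gives a
conditional hierarchy for the time per processor and simulates sublogarithmic
space in constantly many rounds. Frei and Wada~\cite{FreiW19} simulate
$\textup{NC}^1$ circuits in constantly many rounds, with memory measured against
the size of the circuit. Nanongkai and Scquizzato~\cite{NanongkaiS20} tie the
round complexity of connectivity to that of logarithmic space. We know of no
earlier improvement of the round hierarchy.

Roughgarden, Vassilvitskii and Wang~\cite{RVW18} prove lower bounds of order
$\log_s n$ rounds for memory $s$, which are constant in our setting. They also
show that a larger bound for a problem in $\P$, valid against any polynomial
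number of processors, would separate $\textup{NC}^1$ from $\P$. This barrier does
not apply to us, since we consider uniform machines whose polynomial resource
bounds are fixed in advance. Chung, Ho and Sun~\cite{ChungHS20} prove strong round
lower bounds relative to a random oracle. Korhonen and Suomela~\cite{KorhonenS18}
prove an unconditional round hierarchy for the congested clique by counting.
Their argument uses the unlimited local memory and time of that model.

With bounded local time, few rounds imply a fast sequential
algorithm~\cite{FKLRT15,Lingas26}. Hence some problems in $\P$ need many rounds.
This does not yield a hierarchy, because those problems may not fit in the
available memory at all.

\subsection{Complexity}

Our Turing machines have several work tapes and a read-only input tape. We write
$\TISP(T,S)$ for the languages decided by one machine in time $O(T)$ and space
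$O(S)$. All exponents are rational. The proofs in~\cite{FKLRT15} use the ETH only
through the following consequence, which is their Lemma~1.

\begin{hypothesis}\label{hyp}
For every $k$, $\TISP(\poly(n),n)\not\subseteq\TIME(n^k)$.
\end{hypothesis}

This hypothesis has support that is independent of 3-SAT. For fixed $j$, cliques
of size $j$ can be detected in logarithmic space. If the hypothesis failed, they
could be detected in time $O(n^k)$ with $k$ independent of $j$. Padding would also
give $\SPACE(n)\subseteq\TIME(2^{\delta n})$ for every $\delta>0$.

One of our theorems assumes $\FPT\ne\W[\P]$, which follows from
$\FPT\ne\W[1]$~\cite{FlumG06}. It says that no algorithm decides whether a circuit
of size $\ell$ has a satisfying assignment of weight $t$ in time
$f(t)\,\poly(\ell)$ with $f$ computable.

We use two classical facts. The time hierarchy theorem~\cite{HartmanisS65} gives
$\P\not\subseteq\TIME(n^k)$ for every $k$. The Hennie--Stearns
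simulation~\cite{HennieS66} gives a universal machine $\mathcal U$ that simulates
$T$ steps of a machine $e$ on $S$ cells, input included, in time $O_e(T\log T)$
and space $O_e(S)$. The space bound holds because the simulation first touches its
$i$th zone, of length $O(2^i)$, when a simulated head has moved $\Omega(2^i)$
cells from its start.

Amplifying a collapse until it contradicts a coarser hierarchy is the method of
Cook~\cite{Cook73} and of Seiferas, Fischer and Meyer~\cite{SeiferasFM78}. Our
self-reductions are in the spirit of Allender and Kouck\'y~\cite{AllenderK10},
Lipton and Williams~\cite{LiptonW13}, and Williams~\cite{Williams24}. Simulating a
Turing machine block by block goes back to Hopcroft, Paul and
Valiant~\cite{HopcroftPV77}.

\section{Models}\label{sec:models}

\subsection{MapReduce and MRC}

We follow~\cite{FKLRT15}. An input $x\in\{0,1\}^n$ is presented as the key-value
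pairs $\langle i,x_i\rangle$. In round $r$, a mapper $\mu_r$ replaces each pair by
a list of pairs. The values are then grouped by key, and a reducer $\rho_r$
replaces each group by a new list of values with the same key. The input is
accepted if no pair remains after the last round.

\begin{definition}
The class $\mrc[f,g]$ consists of the languages decided in $R(n)=O(f(n))$ rounds
by mappers $\mu_r=M(1,r,n,\cdot)$ and reducers $\rho_r=M(0,r,n,\cdot)$, where $M$
is one Turing machine. For some constant $c<1$, every run of $M$ takes time
$O(g(n))$ and space $O(n^c)$, and the mappers of each round produce $O(n^c)$
distinct keys altogether.
\end{definition}

The input and output of a run count toward its space, and $R(n)$ is computable
within the bounds allowed to $M$. Both conventions are implicit
in~\cite{FKLRT15}. For definiteness, values reach a reducer in lexicographic
order. We may assume $c>1/2$. By adding idle rounds, we may also assume that a
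bounded $R(n)$ is constant. Throughout, $\alpha\ge0$ and $\beta\ge1$, so a
processor has time to read and sort its memory.

\begin{remark}\label{rem:calls}
An MRC machine can call another one, $B$, on a string $z$ of length $\Theta(n)$
while keeping $O(n)$ bits of its own. It stores its data, including $z$, in blocks
of about $\sqrt n$ bits with one key per block. The keys of $B$ get a one-bit tag.
To start the call, the reducers holding $z$ output the values $(i,z_i)$, and the
next mapper applies the first mapper of $B$ to them. Tagged pairs are then treated
as in $B$, and the other pairs are passed along. In the last round of $B$, each of
its reducers with nonempty output outputs a flag instead. The $O(n^c)$ flags go to
one coordinating key, which thereby learns the answer. A call costs the rounds of
$B$ plus $O(1)$, and increases the other resources by a constant factor. In a
sequence of calls on strings of the same length, the round number determines the
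current call and the round within it.
\end{remark}

\subsection{Other Models of Parallel Computation}

The BSP~\cite{Valiant90} and MPC~\cite{BeameKS13} models use messages in place of
keys. We use the following uniform deterministic version. As in~\cite{Karloff10},
and unlike in the definition above, the memory exponent is fixed and the
processors are RAMs.

\begin{definition}
Fix $0<c<1$ and $d\ge1-c$. An MPC machine has $O(n^d)$ processors running one
program. Each is a word RAM with $O(n^c)$ words of $O(\log n)$ bits, and knows $n$
and its own index. The input is stored on the first processors in consecutive
blocks of $\lceil n^c\rceil$ bits. In a round, each processor takes $O(n^\beta)$
steps and then sends and receives $O(n^c)$ words, which arrive ordered by sender.
The first processor decides when to halt.

The class $\mpc[f,n^\beta]$ consists of the languages decided in $O(f(n))$ rounds.
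The class $\fmpc[f,n^\beta]$ consists of the length-preserving functions computed
in $O(f(n))$ rounds, with the output laid out like the input.
\end{definition}

The choice $d=1-c$ gives linear total memory. The RAMs have the usual arithmetic
and bitwise instructions, and the constants in the bounds are part of a machine's
code. We call a function on the positive integers \emph{proper} if it is
nondecreasing, polynomially bounded, takes positive integer values, and is
computable in time $\poly(\log n)$.

\section{Time-Space Classes and MapReduce}\label{sec:simulations}

This section collects the simulations we need. The first two are variants of
Lemma~2 of~\cite{FKLRT15}.

\begin{lemma}\label{lem:sequential}
Every language in $\mrc[n^\alpha,n^\beta]$ is in $\TISP(n^{\alpha+\beta+3},n^s)$
for some $1<s<2$.
\end{lemma}

\begin{proof}
Keep a table that lists each key once, followed by its values in order. It has
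size $O(n^{2c})$. A round has $O(n^{2c})$ runs of $M$. Its mappers emit
$O(n^{2c})$ pairs, and each is inserted into the next table in time $O(n^{2c})$.
So a round takes time $O(n^{2c+\beta}+n^{4c})=O(n^{\beta+3})$, and we can take
$s=2c$. \qed
\end{proof}

\begin{lemma}\label{lem:blocks}
If $K\ge1$, $1\le s<2$ and $\varepsilon>0$, then
$\TISP(n^K,n^s)\subseteq\mrc[n^{K-1+\varepsilon},n]$.
\end{lemma}

\begin{proof}
Choose $\max(1-\varepsilon,s/2)<a<c<1$. Cut every tape into blocks of
$B=\lceil n^a\rceil$ cells, with one key per block. There are
$O(n^{s-a})=O(n^c)$ blocks. The first round assembles the input blocks, using
$O(B\log n)=O(n^c)$ space per key. A coordinator holds the state and the head
positions. In $O(1)$ rounds it fetches the block under each head and its two
neighbors, simulates $B$ steps, and returns the blocks. A block that does not yet
exist is read as blank. The simulation ends after $O(n^{K-a})$ rounds. \qed
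\end{proof}

When there are few rounds, recomputation saves most of the space used in
Lemma~\ref{lem:sequential}.

\begin{lemma}\label{lem:recompute}
\textup{(a)} Let $M$ define a constant-round MRC machine for $L$, and let
$S(n)\ge\log n$. Suppose that the output of every run of $M$ that occurs can be
printed in time $\poly(n)$ and space $O(S(n))$ from a read-only copy of its
arguments. Then $L\in\TISP(\poly(n),S)$.

\textup{(b)} Let $R$ be proper. A Turing machine can compute the output of an
$O(R)$-round MPC machine in time $n^{O(R(n))}$ and space $O(R(n)\,n^c\log n)$.
Another one can compute it in time $O(n^\kappa)$, where $\kappa$ depends only on
$c,d,\beta$ and $R$.
\end{lemma}

\begin{proof}
Consider a chain of $h$ transducers, each with read-only input, write-only output,
time $\poly(n)$ and space $O(S)$. Whenever one of them needs an input symbol,
restart its predecessor and count output symbols until that one appears. Only one
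copy of each transducer is active at a time. So the chain is evaluated in time
$n^{O(h)}$ and space $O(hS)$.

For (a), a round is a chain of three transducers on lists of pairs. The first and
third walk through the list and print the outputs of the mappers or reducers. The
second sorts and groups the list, which takes logarithmic space. All lists have
polynomial length, and $h=O(1)$.

For (b), one transducer maps the list of all memories and inboxes to the list one
round later. For each processor $i$, it runs $i$ and prints its memory. It then
runs every processor in turn and prints the words addressed to $i$. This takes
space $O(n^c\log n)$ and time polynomial in $n$, with an exponent depending only on
$c,d,\beta$. Chaining $O(R)$ copies gives the first bound. Storing each list gives
the second. \qed
\end{proof}

Finally, we put linear-space computations in a form that is easy to distribute. A
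\emph{local rule} $\Phi$ acts on strings of $b$-bit cells, for a constant $b$. It
is a finite table that replaces each cell by a function of that cell and its two
neighbors. A missing neighbor is read as a special symbol. In either model, one
application of $\Phi$ takes $O(1)$ rounds, since adjacent blocks only exchange
their boundary cells.

\begin{lemma}\label{lem:rule}
Let $L\in\TISP(T,n)$ with $T(n)\ge n$. There are a local rule $\Phi$ and a
constant $C$ such that, for all $x\in\{0,1\}^m$ and $t\ge CmT(m)$, the first bit of
$\Phi^t(w_x)$ is $1$ exactly when $x\in L$. Here $w_x$ has $m$ cells, and cell $i$
depends only on $x_i$ and on whether $i=1$.
\end{lemma}

\begin{proof}
With a larger alphabet, all tapes fit on the tracks of one tape of $m$ cells, and
a step is simulated in $O(m)$ steps. Let this one-tape machine return to the first
cell before halting. Write its state into the scanned cell. Then a step is a local
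rule, which we define to fix halting configurations. Encode the cells so that the
first bit marks the accepting state. \qed
\end{proof}

\section{Hierarchy Theorems for MRC}\label{sec:hierarchy}

Our first theorem separates constant from polynomial rounds with no assumption.

\begin{theorem}\label{thm:unconditional}
For all $\beta\ge1$ and $\gamma>\min(1,\beta-1)$,
\[\mrc[1,n^\beta]\subsetneq\mrc[n^\gamma,n^\beta].\]
\end{theorem}

The second says that, under Hypothesis~\ref{hyp}, every increase in the exponent
matters.

\begin{theorem}\label{thm:fine}
Assume Hypothesis~\ref{hyp}. For all $\alpha\ge0$, $\beta\ge1$ and
$\varepsilon>0$,
\[\mrc[n^\alpha,n^\beta]\subsetneq\mrc[n^{\alpha+\varepsilon},n^\beta].\]
\end{theorem}

We need two lemmas. The first shows that a collapse saves time. We can apply the
collapse any constant number of times at the same input length, because only the
configuration of the original machine passes from one call to the next.

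\begin{lemma}\label{lem:speedup}
Suppose $\mrc[n^{\alpha+\gamma},n^\beta]=\mrc[n^\alpha,n^\beta]$ with $\gamma>0$,
and let $q>1/\gamma$ be an integer. Then
$\TISP(\poly(n),n)\subseteq\TIME(n^{q(\alpha+\beta+3)})$. If $\gamma>1$, then also
$\TISP(\poly(n),n)\subseteq\mrc[n^\alpha,n^\beta]$.
\end{lemma}

\begin{proof}
Let $L\in\TISP(\poly(n),n)$, and take $\Phi$ and $b$ from Lemma~\ref{lem:rule}. Put
$\eta=q\gamma-1>0$ and $t=t(m)=\lceil m^\eta\rceil$. We read a string of length
$N=2bm^q$ as $w$, then $u$, then padding, where $|w|=|u|=bm$. Let $A_i$ be the set
of such strings for which $\Phi^{t^i}(w)$ and $u$ have a $1$ in a common position.
Strings of other lengths are not in $A_i$.

We claim that $A_i\in\mrc[n^\alpha,n^\beta]$ for every $i\ge0$. The language $A_0$
needs one application of $\Phi$, and so takes $O(1)$ rounds. Suppose the claim
holds for $i$. Letting $u$ range over the unit vectors, we obtain $\Phi^{t^i}(w)$
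from $w$ with $bm$ calls to $A_i$, all of length $N$. Doing this $t$ times in
succession gives $\Phi^{t^{i+1}}(w)$, which we compare with the given $u$. There
are $bmt=O(m^{1+\eta})=O(N^\gamma)$ calls, and we store $O(N)$ bits. By
Remark~\ref{rem:calls}, $A_{i+1}\in\mrc[n^{\alpha+\gamma},n^\beta]$. The assumed
equality now gives the claim for $i+1$.

Choose $i$ so that $t^i$ exceeds the polynomial bound of Lemma~\ref{lem:rule} for
large $m$. Then, apart from finitely many $x$, we have $x\in L$ exactly when the
string $w_x10\cdots0$ of length $2b|x|^q$ is in $A_i$. Lemma~\ref{lem:sequential}
gives the first assertion. If $\gamma>1$, take $q=1$. The string then has length
$O(|x|)$ and is built in $O(1)$ rounds, so one call decides $L$. \qed
\end{proof}

The second lemma shows that a collapse to constant rounds saves space. We apply it
to a universal problem. The task of each processor is then a polynomially shorter
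instance of that same problem.

\begin{lemma}\label{lem:selfreduction}
If $\TISP(n^K,n)\subseteq\mrc[1,n^\beta]$ for some $K>\beta$, then
$\P\subseteq\TISP(\poly(n),n)$.
\end{lemma}

\begin{proof}
Let $E$ consist of the strings $z=\langle e,y\rangle10\cdots0$ such that
$\mathcal U$ accepts $\langle e,y\rangle$ within $|z|^K$ steps and $|z|$ cells.
Then $E\in\TISP(n^K,n)$. So $E$ has a constant-round MRC machine $M$ with time
$O(n^\beta)$ and some space exponent $c<1$. Fix $\theta$ with
$\max(c,\beta/K)<\theta<1$. We claim that for every $s>0$,
\begin{equation}\label{eq:shrink}
E\in\TISP(\poly(n),n^s)\quad\Longrightarrow\quad
E\in\TISP(\poly(n),n^{\theta s}).
\end{equation}

Let $e^*$ be a machine that takes the arguments of a run of $M$, a position $j$ and
a symbol $\sigma$. It accepts if the $j$th symbol of the output, extended by
blanks, is $\sigma$. On the runs that occur at input length $n$, it uses
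$O(n^\beta)$ steps and $O(n^c)$ cells. Put $N=\lceil n^\theta\rceil$. Then
$\mathcal U$ simulates $e^*$ in $O(n^\beta\log n)=o(N^K)$ steps and $O(n^c)=o(N)$
cells. Hence, for large $n$, each output symbol is determined by $O(1)$ queries to
$E$ of length $N$.

We need not write these queries down, since each of their bits is computable in
logarithmic space from the arguments, $j$ and $\sigma$. Under the premise
of~\eqref{eq:shrink}, the output of a run can therefore be printed in polynomial
time and space $O(N^s+\log n)=O(n^{\theta s})$. Lemma~\ref{lem:recompute}(a) now
proves~\eqref{eq:shrink}.

The premise holds for $s=1$, and $\theta$ does not depend on $s$. Thus
$E\in\TISP(\poly(n),n^\delta)$ for every $\delta>0$. A language in $\TIME(n^a)$,
for an integer $a\ge1$, reduces to $E$ by one query of length $n^{a+1}$ whose bits
are computable in logarithmic space. Taking $\delta=1/(a+1)$ places it in
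$\TISP(\poly(n),n)$. \qed
\end{proof}

We can now prove Theorem~\ref{thm:fine}.

\begin{proof}
The containment is immediate. By Lemma~\ref{lem:speedup} with
$\gamma=\varepsilon$, equality would contradict Hypothesis~\ref{hyp}. \qed
\end{proof}

To prove Theorem~\ref{thm:unconditional}, we show that a collapse would itself
imply Hypothesis~\ref{hyp}.

\begin{proof}
Suppose $\mrc[n^\gamma,n^\beta]=\mrc[1,n^\beta]$. We first check that
$\TISP(n^K,n)\subseteq\mrc[1,n^\beta]$ for some $K>\beta$. If $\gamma>1$, this
follows from Lemma~\ref{lem:speedup}. Otherwise $\gamma>\beta-1$, and we choose
$\beta<K<\gamma+1$. Lemma~\ref{lem:blocks} then gives
\[
\TISP(n^K,n)\subseteq\mrc[n^\gamma,n]\subseteq\mrc[n^\gamma,n^\beta]
=\mrc[1,n^\beta].
\]
By Lemma~\ref{lem:selfreduction}, $\P\subseteq\TISP(\poly(n),n)$. So the time
hierarchy theorem implies Hypothesis~\ref{hyp}. Theorem~\ref{thm:fine}, with
$\alpha=0$ and $\varepsilon=\gamma$, contradicts the assumed equality. \qed
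\end{proof}

The extra rounds can also make up for slower processors. Theorem~3
of~\cite{FKLRT15} is a conditional statement of this kind, with exponent
$O(\alpha+\beta)$. Its left side has constant local time. Ours has time $n$,
because we charge a processor for copying its memory.

\begin{corollary}
Let $\beta\ge1$. If $\alpha=0$, or if Hypothesis~\ref{hyp} holds, then
\[\mrc[n^{\alpha+\beta+4},n]\not\subseteq\mrc[n^\alpha,n^\beta].\]
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:sequential} and~\ref{lem:blocks}, the left side contains
$\mrc[n^{\alpha+3/2},n^\beta]$. Apply Theorem~\ref{thm:unconditional} or
Theorem~\ref{thm:fine}. \qed
\end{proof}

\section{Hierarchy Theorems for MPC}\label{sec:mpc}

Fix $0<c<1$, $d\ge1-c$ and $\beta\ge1$. In MRC, each use of a collapse may raise the
memory exponent. With the exponents fixed it costs only a constant factor, so we
can use it an unbounded number of times. This gives much smaller gaps. Again the
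first theorem needs no unproved assumption.

\begin{theorem}\label{thm:mpc}
Let $R$ be proper, with $R(n)=o(\log n)$ and $R(n^2)=O(R(n))$.

\textup{(a)} If $Q$ is proper and $\log Q(n)=\omega(R(n))$, then
\[\fmpc[R,n^\beta]\subsetneq\fmpc[Q,n^\beta].\]

\textup{(b)} If $\gamma>c$, then
\[\mpc[R,n^\beta]\subsetneq\mpc[n^\gamma,n^\beta].\]
\end{theorem}

For functions, part (a) separates $O(1)$ from $O(\log^*n)$ rounds. It also
separates $O(\log^{(i+2)}n)$ from $O(\log^{(i)}n)$ rounds for every $i\ge1$, where
$\log^{(i)}$ is the $i$-fold logarithm. So that hierarchy has infinitely many
levels. Under an assumption, we get the smallest possible gap for languages.

\begin{theorem}\label{thm:tight}
Assume $\FPT\ne\W[\P]$. If $R$ and $g$ are proper and $g$ is unbounded, then
\[\mpc[R,n^\beta]\subsetneq\mpc[gR,n^\beta].\]
\end{theorem}

Both proofs use a machine that reads a code $e$ from its input and calls the machine
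$M_e$ on inputs that are shorter by a constant factor. It must respect its own
bounds even when $M_e$ does not. The next lemma provides such calls.

\begin{lemma}\label{lem:universal}
There is a procedure with the following properties. It is given a code $e$ and an
integer $D\ge2$, of total length at most $n^{c/2}$ and known to all processors, and
a string $z$ of length $\lfloor n/D\rfloor$. It simulates $M_e$ on $z$ with $O(1)$
rounds per simulated round, but may abort. It always obeys the MPC bounds for
length $n$, with constants independent of $e$, $D$ and $z$. If $M_e$ is an MPC
machine with exponents $c,d,\beta$, then there is a $D$ for which the procedure
never aborts once $n$ is large.
\end{lemma}

\begin{proof}
Let $p=\lceil n^d\rceil$ and $s=\lceil n^c\rceil$. Processor $i\le p$ interprets
processor $i$ of $M_e$. It stops and raises a flag if $M_e$ needs more than $p$
processors or takes an illegal step. It does the same if the interpretation would
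exceed $s$ words of memory, $s$ outgoing words, or $n^\beta$ steps in a round.

Before delivering any messages, we check that no receiver is overloaded. Each
processor makes one record for each outgoing word, labeled with its destination,
and adds dummies to reach $s$ records. Goodrich~\cite{Goodrich99} shows that $ps$
records on $p$ processors can be sorted deterministically in $O(\log(ps)/\log s)$
rounds, with $O(s)$ records per processor and local time $O(s\log(ps))$. Here this
is $O(1)$ rounds and $O(n^\beta)$ time. A destination would receive more than $s$
words exactly when it occurs at two sorted positions that are $s$ apart. Adjacent
processors can test this, and raise a flag if it happens. We collect the flags and
broadcast the outcome along a tree of degree $s$, which has constant depth. If there
is a flag we abort. Otherwise we deliver the messages.

Now let $M_e$ obey its bounds. Its words occupy $O_e(1)$ of our words, and its
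instructions take $O_e(1)$ of our steps. So there is a constant $C_e$, independent
of $D$, such that for large $n$ the interpretation needs at most $C_e(n/D)^d$
processors, $C_e(n/D)^c$ words of memory and traffic, and $C_e(n/D)^\beta$ steps per
round. Any $D$ with $D^{\min(c,d)}\ge C_e$ works. \qed
\end{proof}

Below, inputs of length $n$ begin with a self-delimiting \emph{header} of at most
$n^{c/2}$ bits. A tree of degree $\lceil n^{c/2}\rceil$ broadcasts it in $O(1)$
rounds. Moving a string into or out of the layout for a call also takes $O(1)$
rounds. Each machine we construct has a round clock. It rejects, or outputs $0^n$,
if the input is malformed, a call aborts, the clock runs out, or its own work would
exceed its local bounds.

We prove Theorem~\ref{thm:tight} first, as it shows the recursion in its simplest
form.

\begin{proof}
Let $k(n)=\lfloor\frac12\log_2 g(n)\rfloor$. Define a language $G$ by the following
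machine, with a clock of $g(n)R(n)$ rounds. The header is $(e,D,C)$, where $C$ is a
Boolean circuit. If $C$ has no inputs, evaluate it. Otherwise go through all
assignments to its first $k(n)$ inputs, or to all inputs if there are fewer. For each
resulting circuit $C'$, call $M_e$ on the header $(e,D,C')$ padded to length
$\lfloor n/D\rfloor$. Accept if some call accepts. We encode circuits so that fixing
an input does not change the length. By Lemma~\ref{lem:universal},
$G\in\mpc[gR,n^\beta]$.

Suppose some $M_e$ decides $G$ in $O(R)$ rounds, and take $D$ from
Lemma~\ref{lem:universal}. With this $e$ and $D$, the calls take
$O(\sqrt{g(n)}\,R(n))$ rounds. So there is an $m_0$ such that for $n\ge m_0$ no call
aborts, the clock does not run out, and $k(n)\ge1$.

Let the header have length $\ell$. Put $m=\max(m_0,\lceil\ell^{2/c}\rceil)$ and
$n_j=mD^j$. We claim that if $C$ has at most $jk(m)$ inputs, then the header padded to
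length $n_j$ is in $G$ exactly when $C$ is satisfiable. If $C$ has no inputs, it is
evaluated directly in $O(\ell^2)=O(n_j^c)$ steps. This covers $j=0$. Otherwise the
calls have length $n_{j-1}$, and each $C'$ has at most $(j-1)k(m)$ inputs. Since $M_e$
decides $G$, the claim follows by induction.

By Lemma~\ref{lem:recompute}(b), satisfiability of a circuit with $v$ inputs is
therefore decidable in time
\[
O\bigl((mD^{\lceil v/k(m)\rceil})^\kappa\bigr)=\poly(\ell)\cdot2^{O(v/k(m))}.
\]
Now take a circuit of size $\ell_0$ and a weight $t\le\ell_0$. Describe an assignment
by the positions of its $t$ ones. This gives a satisfiability instance with
$v=t\lceil\log_2\ell_0\rceil$ and $\ell_0\le\ell\le\poly(\ell_0)$. If
$k(\ell_0)\ge t$, the time above is polynomial in $\ell_0$, with exponent independent
of $t$. Otherwise $\ell_0$ is bounded by a computable function of $t$, and we use
exhaustive search. Hence $\FPT=\W[\P]$, a contradiction. \qed
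\end{proof}

For Theorem~\ref{thm:mpc} we use the same recursion to iterate a local rule. We stop
the recursion while the configuration is still too large for one processor.

\begin{proof}
Fix $1<\lambda<\lambda'<1/c$ and $c\lambda'<\theta<1$. In case (a), let
$h(n)=\lfloor\sqrt{Q(n)}\rfloor$. In case (b), choose $\lambda>1/\gamma$, which is
possible since $\gamma>c$. Then fix $\eta>0$ with $1/\lambda+\eta<\gamma$, and let
$Q(n)=\lceil n^\gamma\rceil$ and $h(n)=\lceil n^\eta\rceil$. In both cases $h$ is
nondecreasing and $\log h=\omega(R)$. The containments are immediate, so we show that
they are strict.

\emph{The hard problem.} In case (a), define a function $G$ by the following machine,
with a clock of $Q(n)$ rounds. The header is $(e,D,\Phi,m,j)$, where $\Phi$ is a local
rule on $b$-bit cells. It is followed by a string $w$ of $m$ cells and by padding.
\begin{enumerate}
\item If $j=0$, replace $w$ by $\Phi(w)$.
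\item If $j>0$, repeat the following $h(n)$ times. Call $M_e$ on the header
$(e,D,\Phi,m,j-1)$ followed by $w$, padded to length $\lfloor n/D\rfloor$. Replace $w$
by the first $bm$ bits of the result.
\item Output $w$, padded with zeros.
\end{enumerate}
In case (b), $G$ is a language. The header also contains an index $i\le bm$, and
step~3 accepts if bit $i$ of $w$ is $1$. Each replacement in step~2 is then made with
$bm$ calls, one for each index. By Lemma~\ref{lem:universal}, $G$ lies in the larger
class in both cases.

\emph{The speedup.} Suppose some $M_e$ computes $G$ in $O(R)$ rounds, and take $D$
from Lemma~\ref{lem:universal}. Fix $\Phi$ and let $n_j=\lceil m^\lambda\rceil D^j$.
Consider an input of length $n=n_j$ with header $(e,D,\Phi,m,j)$. If $m$ is large, the
following holds for all $j\ge0$. The header has $O(\log n)$ bits, and $w$ fits after
it. Step~1 stays within the local bounds, and no call aborts. The machine uses
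$O(h(n)R(n))$ rounds in case (a), and $O(m\,h(n)R(n))=O(n^{1/\lambda+\eta}\log n)$
rounds in case (b). Both bounds are $o(Q(n))$, so the clock does not run out.

The calls have length $n_{j-1}$, and $M_e$ computes $G$. By induction on $j$, the
final value of $w$ is $\Phi^{t_j}$ applied to its initial value, where $t_0=1$ and
$t_j=h(n_j)\,t_{j-1}\ge h(m)^j$. For $J=\lfloor(\lambda'-\lambda)\log_D m\rfloor$ this
gives
\begin{equation}\label{eq:speedup}
n_J\le2m^{\lambda'}\qquad\text{and}\qquad
\log t_J\ge J\log h(m)=\omega(R(m)\log m).
\end{equation}

\emph{The contradiction.} Let $\mathcal T(s)=\bigcup_{a\ge1}\TISP(n^{aR(n)},n^s)$.
Take $L\in\mathcal T(1)$ and its rule $\Phi$ from Lemma~\ref{lem:rule}.
By~\eqref{eq:speedup}, $t_J$ exceeds the bound in that lemma for large $m$. So for
$|x|=m$, one run of $M_e$ decides whether $x\in L$. Its input has length $n_J$, with
$j=J$ and $w=w_x$, and with $i=1$ in case (b). The bits of this input are computable
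from $x$ in logarithmic space. Since $n_J$ is polynomial in $m$, we have
$R(n_J)=O(R(m))$.

Lemma~\ref{lem:recompute}(b) now decides $L$ in time $m^{O(R(m))}$ and space
$O(m^{c\lambda'}\log^2m)=O(m^\theta)$. It also decides $L$ in time
$O(m^{\kappa\lambda'})$. Neither $\theta$ nor $\kappa\lambda'$ depends on $L$, so
\[
\mathcal T(1)\subseteq\mathcal T(\theta)
\qquad\text{and}\qquad
\mathcal T(1)\subseteq\TIME(n^{\kappa\lambda'}).
\]

Next let $L\in\mathcal T(s)$ with $s\ge1$. Padding inputs to length
$\lceil n^s\rceil+1$ gives a language in $\mathcal T(1)$, and hence in
$\mathcal T(\theta)$. We can run the resulting machine without writing the padding
down. Since $R(\lceil n^s\rceil+1)=O(R(n))$, this shows $L\in\mathcal T(\theta s)$.
After finitely many such steps we get $\mathcal T(s)\subseteq\mathcal T(1)$. Every
language in $\P$ lies in some $\mathcal T(s)$. Therefore
$\P\subseteq\TIME(n^{\kappa\lambda'})$, which contradicts the time hierarchy theorem.
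\qed
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

With a fixed polynomial time per processor, the bottom of the round hierarchy needs no
hypothesis. Theorem~\ref{thm:fine} still uses one, and there is a reason for this. An
unconditional proof for all $\alpha$ would refute the premise of the following
statement. As far as we know, refuting it is an open problem.

\begin{proposition}
Suppose there is a $k\ge1$ such that $\SPACE(n)\subseteq\TISP(n^k,n^{1+\delta})$ for
every $\delta>0$. Then $\mrc[\poly(n),\poly(n)]=\mrc[n^{2k},n]$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sequential}, a language on the left is in $\SPACE(n^s)$ for some
$1<s<2$. Choose $\delta$ with $s(1+\delta)<2$. Padding places the language in
$\TISP(n^{sk},n^{s(1+\delta)})$, and Lemma~\ref{lem:blocks} applies. \qed
\end{proof}

This obstacle says nothing about small round bounds. Can Theorem~\ref{thm:unconditional}
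be extended from constant to polylogarithmic rounds? Recomputation costs time
$n^{O(R)}$, which stops our method at $R=O(1)$ for MRC and at $R=o(\log n)$ for MPC.
Does Theorem~\ref{thm:mpc}(a) hold for languages? Our proof loses a polynomial factor
there, because it recovers a configuration one bit at a time.

Our separations fix $\beta$, so they do not distinguish the classes
$\mrc^i=\bigcup_\beta\mrc[\log^i n,n^\beta]$. We have also left the hierarchy for local
time from~\cite{FKLRT15} as it was. Finally, all of our hard problems are built from
machine simulations, and we would like to see a natural problem witness one of the
unconditional separations.

\begin{thebibliography}{99}

\bibitem{AllenderK10} E.~Allender and M.~Kouck\'y. Amplifying lower bounds by means of
self-reducibility. \emph{J. ACM} 57(3), 2010.

\bibitem{BeameKS13} P.~Beame, P.~Koutris and D.~Suciu. Communication steps for parallel
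query processing. \emph{PODS}, 2013.

\bibitem{ChungHS20} K.-M.~Chung, K.-Y.~Ho and X.~Sun. On the hardness of massively
parallel computation. \emph{SPAA}, 2020.

\bibitem{Cook73} S.~Cook. A hierarchy for nondeterministic time complexity.
\emph{J. Comput. Syst. Sci.} 7(4), 1973.

\bibitem{DeanG08} J.~Dean and S.~Ghemawat. MapReduce: simplified data processing on
large clusters. \emph{Commun. ACM} 51(1), 2008.

\bibitem{DiasL26} F.~Dias and Y.~Lima. Limits and constants of OpenAI's claimed ETH
refutation. arXiv:2611.00517, 2026.

\bibitem{FKLRT15} B.~Fish, J.~Kun, \'A.~D.~Lelkes, L.~Reyzin and G.~Tur\'an. On the
computational complexity of MapReduce. \emph{DISC}, 2015. arXiv:1410.0245.

\bibitem{FlumG06} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}.
Springer, 2006.

\bibitem{FreiW19} F.~Frei and K.~Wada. Efficient circuit simulation in MapReduce.
\emph{ISAAC}, 2019.

\bibitem{Goodrich99} M.~Goodrich. Communication-efficient parallel sorting.
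\emph{SIAM J. Comput.} 29(2), 1999.

\bibitem{HartmanisS65} J.~Hartmanis and R.~Stearns. On the computational complexity of
algorithms. \emph{Trans. Amer. Math. Soc.} 117, 1965.

\bibitem{HennieS66} F.~Hennie and R.~Stearns. Two-tape simulation of multitape Turing
machines. \emph{J. ACM} 13(4), 1966.

\bibitem{HopcroftPV77} J.~Hopcroft, W.~Paul and L.~Valiant. On time versus space.
\emph{J. ACM} 24(2), 1977.

\bibitem{Karloff10} H.~Karloff, S.~Suri and S.~Vassilvitskii. A model of computation for
MapReduce. \emph{SODA}, 2010.

\bibitem{KorhonenS18} J.~Korhonen and J.~Suomela. Towards a complexity theory for the
congested clique. \emph{SPAA}, 2018.

\bibitem{Lingas26} A.~Lingas. On solving problems of substantially super-linear
complexity in $N^{o(1)}$ rounds in the MPC model. arXiv:2605.03376, 2026.

\bibitem{LiptonW13} R.~Lipton and R.~Williams. Amplifying circuit lower bounds against
polynomial time, with applications. \emph{Comput. Complexity} 22, 2013.

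\bibitem{MIT26} MIT Hardness Group, J.~Brunner, E.~Demaine, F.~Frei, T.~Gomez,
M.~Hecher, J.~Li and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{NanongkaiS20} D.~Nanongkai and M.~Scquizzato. Equivalence classes and
conditional hardness in massively parallel computations. arXiv:2001.02191, 2020.

\bibitem{RVW18} T.~Roughgarden, S.~Vassilvitskii and J.~Wang. Shuffles and circuits (on
lower bounds for modern parallel computation). \emph{J. ACM} 65(6), 2018.

\bibitem{SeiferasFM78} J.~Seiferas, M.~Fischer and A.~Meyer. Separating nondeterministic
time complexity classes. \emph{J. ACM} 25(1), 1978.

\bibitem{Valiant90} L.~Valiant. A bridging model for parallel computation.
\emph{Commun. ACM} 33(8), 1990.

\bibitem{Williams24} R.~Williams. Self-improvement for circuit-analysis problems.
\emph{STOC}, 2024.

\end{thebibliography}

\end{document}
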